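\documentclass[a4paper,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,a4wide,parskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bI}{\mathbf I}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bK}{\mathbf K}
\newcommand{\bN}{\mathbf N}
\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cG}{\mathcal G}
\newcommand{\tw}{\widetilde\omega}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}

\title{Metropolis Adjusted Langevin Trajectories\\ mix as fast as they accept}
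\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MALT sampler of Riou-Durand and Vogrinc is tuned by two rules: the step-size is read from the acceptance rate, and the friction and trajectory length are read from a Gaussian model. We justify both rules for the implemented algorithm, beyond product and Gaussian targets. First, for every target and every step-size, the correlations carried by accepted trajectories are exactly a mixture of Gaussian autocorrelation functions. This excludes resonances. Second, on log-concave targets, accepted trajectories behave like independent draws once their length exceeds the accelerated relaxation time of the Langevin diffusion. This holds for step-sizes up to the scale $d^{-1/4}$, apart from a logarithm, and needs no modulus of continuity for the Hessian. The remaining error is an explicit statistic of the energy errors that the algorithm already computes. We deduce scaling limits without product structure, in which the autocorrelation equals the rejection rate, and mixing bounds whose only further input is an acceptance probability.
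\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\Pi(x)\propto\exp\{-\Phi(x)\}$ be a probability density on $\R^d$, to be sampled using evaluations of $\Phi$ and $\nabla\Phi$. The following condition is in force throughout.

\begin{assumption}\label{as:lip}
The potential $\Phi$ is differentiable and $\nabla\Phi$ is $M$-Lipschitz for the Euclidean norm $|\cdot|$.
\end{assumption}

Kinetic samplers add a velocity and work with $\Pi_*=\Pi\otimes\mathcal N(0,\bI_d)$. This law is invariant for the Langevin diffusion with friction $\gamma>0$,
\begin{equation}\label{eq:sde}
\dd X_t=V_t\,\dd t,\qquad \dd V_t=-\nabla\Phi(X_t)\,\dd t-\gamma V_t\,\dd t+\sqrt{2\gamma}\,\dd W_t .
\end{equation}
Fix a step-size $h>0$ and put $\eta=e^{-\gamma h/2}$, $\alpha=\eta^2$. The leapfrog map $\theta_h:(x,v)\mapsto(x',v')$ is
\[
x'=x+hv-\tfrac{h^2}2\nabla\Phi(x),\qquad v'=v-\tfrac h2\big(\nabla\Phi(x)+\nabla\Phi(x')\big).
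\]
It changes the energy $\Phi(x)+|v|^2/2$ by
\begin{equation}\label{eq:energy}
\begin{split}
\mathcal E_h(x,x')&=\tau(x,x')+\tfrac{h^2}8\big(|\nabla\Phi(x')|^2-|\nabla\Phi(x)|^2\big),\\
\tau(x,x')&\triangleq\Phi(x')-\Phi(x)-\tfrac12(x'-x)^\top\big(\nabla\Phi(x)+\nabla\Phi(x')\big).
\end{split}
\end{equation}
An OBABO step applies $\theta_h$ between two independent refreshments $v\gets\eta v+\sqrt{1-\eta^2}\,\xi$, where $\xi$ always denotes a standard Gaussian vector.

Metropolis Adjusted Langevin Trajectories (MALT) were introduced by Riou-Durand and Vogrinc \cite{RV}. One iteration from $x_0$ goes as follows.
\begin{enumerate}
\item Draw $v_0\sim\mathcal N(0,\bI_d)$ and run $L$ OBABO steps, with positions $x_1,\dots,x_L$.
\item Accumulate the errors $\Delta_i=\sum_{j=1}^i\mathcal E_h(x_{j-1},x_j)$, with $\Delta_0=0$.
\item Draw $U$ uniformly on $(0,1)$. Move to $x_L$ if $U\le e^{-\Delta_L}$, and stay at $x_0$ otherwise.
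\end{enumerate}
The trajectory length is $T=Lh$. The transition operator $\bP_L$ is $\Pi$-reversible, and splits into a rejected and an accepted part:
\begin{equation}\label{eq:split}
\bP_Lf=(1-a_L)f+\bA_Lf,\qquad \bA_Lf(x)\triangleq\E_x\big[f(x_L)(1\wedge e^{-\Delta_L})\big],\qquad a_L\triangleq\bA_L1 .
\end{equation}
Here $\E_x$ refers to $x_0=x$. Without a subscript, $x_0\sim\Pi$.

Two tuning rules are proposed in \cite{RV} and automated in \cite{RSVMP}. The step-size is adjusted by monitoring the acceptance rate. This rests on a $d^{-1/4}$ scaling limit for product targets, which extends \cite{BPRSS}. The friction and the length are chosen from the autocorrelation functions (ACFs) of an anisotropic Gaussian, for which friction removes the resonances of Hamiltonian Monte Carlo (HMC). Neither argument says what happens on another target. In particular, if long numerical trajectories are accepted, do they decorrelate?

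For local proposals, conductance arguments turn acceptance bounds into mixing bounds; see \cite{ALPW,WSC,CGJ}. They apply to trajectories of length at most of order $M^{-1/2}$, and give costs linear in the condition number $\kappa=M/m$ of an $m$-strongly log-concave target. The diffusion \eqref{eq:sde} does better, relaxing in time $m^{-1/2}$ when $\gamma\asymp\sqrt m$; see \cite{CLW,EL,FLL}. This acceleration does not automatically survive discretization \cite{BRa}. It was obtained for adjusted HMC on Gaussian targets in \cite{AGS}.

The closest result to ours is due to Bou-Rabee \cite{BRb}. For OBABO adjusted with the persistent uniform of Neal \cite{Neal}, he proves a cost $\widetilde O(\sqrt{\kappa d}+H^{1/2}(d/m)^{3/4})$ when the Hessian is $H$-Lipschitz. That hypothesis is used both for acceptance and for decorrelation, and the step-size is at most of order $(Md)^{-1/2}$. Further accelerated bounds under Hessian regularity appear in \cite{BRc,Ob}. Here we show that decorrelation requires neither this regularity nor such small steps.

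The results are arranged as follows.
\begin{itemize}
\item In Section~\ref{sec:mix} we prove a spectral theorem for MALT. For any target and step-size, $L\mapsto\la f,\bA_Lf\ra$ is a mixture of Gaussian ACFs. The same holds for the ACFs of \eqref{eq:sde}.
\item In Section~\ref{sec:main} we prove the main result. On log-concave targets, $\bA_L$ nearly annihilates centered functions, so that the chain is slowed down only by its rejections. Scaling limits and mixing bounds follow.
\item In Section~\ref{sec:cost} we bound the acceptance probability a priori and obtain gradient complexities for MALT. From a warm start, both terms in the bound of \cite{BRb} decrease by a factor $d^{1/4}$.
\end{itemize}
Notation is summarized in Appendix~\ref{app:not}. The letters $C,c$ denote positive universal constants, which may change from line to line.

\section{Gaussian autocorrelations on arbitrary targets}\label{sec:mix}

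Define polynomials by
\begin{equation}\label{eq:rho}
\rho_0(t)=1,\qquad\rho_1(t)=t,\qquad\rho_{n+1}(t)=(1+\alpha)t\rho_n(t)-\alpha\rho_{n-1}(t).
\end{equation}
They are the ACFs of the Gaussian model. Indeed, for $\Phi(x)=x^2/(2\sigma^2)$ and $t=1-h^2/(2\sigma^2)$, the mean of an OBABO step is a linear map with trace $(1+\alpha)t$ and determinant $\alpha$, so that $\E_x[x_n]=\rho_n(t)x$. The interval $t\in[-1,1]$ corresponds to the scales $\sigma\in[h/2,\infty]$. We write $\la\cdot,\cdot\ra$ and $\|\cdot\|$ for the scalar product and norm of $\mathbb L_2(\Pi)$.

\begin{theorem}\label{thm:mix}
Let $h,\gamma>0$ and $f\in\mathbb L_2(\Pi)$. There is a unique positive measure $\nu_f$ on $[-1,1]$, of mass $\|f\|^2$, such that
\[
\E\big[f(x_0)f(x_L)(1\wedge e^{-\Delta_L})\big]=\la f,\bA_Lf\ra=\int\rho_L(t)\,\nu_f(\dd t)\qquad\text{for all }L\ge0 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:mix}. There is no convexity assumption and no restriction on $h$. The operators $\bA_L$ do not form a semigroup, but they are compressions of the powers of a single operator, obtained by carrying $U$ along the trajectory as in \cite{Neal}. We combine the symmetry of this operator under momentum flips with the damping of odd functions. The same symmetry is known to force small eigenvalues of the Kramers--Fokker--Planck operator to be real \cite{HHS}. We are not aware of an earlier mixture representation.

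In the Gaussian model, every oscillating ACF lies below the critically damped curve
\[
\bar\rho(T)\triangleq e^{-\gamma T/2}(1+\gamma T/2).
\]
Theorem~\ref{thm:mix} transfers this protection against resonance to every target.

\begin{proposition}\label{prop:res}
Let $L_0$ be even and $L\ge L_0$. For every $f\in\mathbb L_2(\Pi)$,
\[
\|\bA_Lf\|^2\vee|\la f,\bA_Lf\ra|\le\la f,\bA_{L_0}f\ra+2\bar\rho(L_0h)\|f\|^2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:res}. Once $\gamma L_0h$ is large, a correlation that has disappeared at length $L_0$ cannot come back at a later length. The choice $f=1$ shows that the mean acceptance rate is also non-increasing, up to the same error. Letting $h\to0$ gives a statement about the diffusion, proved in Appendix~\ref{app:sde}.

\begin{proposition}\label{prop:sde}
Let $(X_t,V_t)$ be the stationary solution of \eqref{eq:sde}, and let $f$ be bounded and continuous. There is a positive measure $\nu$ on $[0,\infty)$ such that
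\[
\E[f(X_0)f(X_T)]=\int\varrho_\mu(T)\,\nu(\dd\mu)\qquad\text{for all }T\ge0,
\]
where $\varrho_\mu''+\gamma\varrho_\mu'+\mu\varrho_\mu=0$, $\varrho_\mu(0)=1$ and $\varrho_\mu'(0)=0$.
\end{proposition}

The functions $\varrho_\mu$ are the curves computed in \cite[Section 4.1]{RV}, for the scales $\sigma=\mu^{-1/2}$. They play for \eqref{eq:sde} the role that exponentials play for reversible processes.

\section{Acceptance and mixing on log-concave targets}\label{sec:main}

\subsection{Accepted trajectories decorrelate}

\begin{assumption}\label{as:cvx}
The potential is $C^2$ with $0\preceq\nabla^2\Phi\preceq M\bI_d$, and $\Pi$ satisfies the Poincar\'e inequality $m\operatorname{Var}_\Pi(g)\le\int|\nabla g|^2\dd\Pi$ for some $m>0$.
\end{assumption}

The Poincar\'e inequality holds when $\nabla^2\Phi\succeq m\bI_d$. Define
\[
T_*\triangleq\frac1\gamma+\frac\gamma m,\qquad
\underline a_L(x)\triangleq\E_x\Big[\exp\Big\{-\max_{0\le i\le L}\Delta_i\Big\}\Big],\qquad
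b_L\triangleq a_L-\underline a_L\ge0 .
\]
The time $T_*$ is the order of the relaxation bound of \cite{CLW} for the diffusion. Its minimum is $2/\sqrt m$, at $\gamma=\sqrt m$. We call $\underline a_L$ the \emph{running acceptance probability}. It is the probability that the trajectory and all its initial segments pass the test with the same uniform. Both $a_L$ and $\underline a_L$ can be estimated from a run of MALT at no extra cost.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:cvx} holds and $\gamma h\le1$. Let $L_0\ge2$ be even, let $p\ge1$, and set
\[
\vartheta\triangleq C_0\Big(\frac{T_*}{L_0h}+Mh^2\sqrt{p(d+p)}\Big),
\]
where $C_0$ is a universal constant. For every $L\ge L_0$ and every bounded $f$ with $\int f\dd\Pi=0$,
\[
\|\bA_Lf\|^2\vee|\la f,\bA_Lf\ra|\le\vartheta\|f\|^2+\int f^2b_{L_0}\,\dd\Pi+L_0e^{-p}\|f\|_\infty^2 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. Take $p$ to be a large multiple of $\log L_0$. Then $\vartheta$ is small when $L_0h\gg T_*$ and $h\ll M^{-1/2}d^{-1/4}$, up to a logarithm. Both scales are already forced by Gaussian targets; see \cite[Sections 3 and 4.1]{RV}.

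The theorem can be used in two ways. With $L_0=L$, it gives
\[
\la f,f-\bP_Lf\ra\ge\int f^2\underline a_L\,\dd\Pi-\vartheta\|f\|^2-Le^{-p}\|f\|_\infty^2 .
\]
Thus the running acceptance probability acts as a spectral gap, and it need not be close to one. With $L_0\ll L$, the term $b_{L_0}$ is small whenever little energy error builds up over a few relaxation times. Then $\bP_Lf\approx(1-a_L)f$, with the ordinary acceptance probability.

The proof never compares a numerical trajectory with an exact one. We test the numerical chain against the hypocoercive corrector of \cite{DMS} and average over time, in the spirit of \cite{CLW}. The main new ingredient is a Bochner-type identity for one leapfrog step, which involves only two derivatives of $\Phi$. The mixture representation then converts the time average into a bound at a fixed length.

\subsection{Scaling limits without product structure}

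\begin{proposition}\label{prop:limit}
Consider any sequence of targets satisfying Assumption~\ref{as:cvx}, with tunings such that $\gamma h\le1$, and even integers $2\le L_0\le L$. All parameters, including $d$, $m$ and $M$, may vary along the sequence. Suppose that
\[
L_0h/T_*\to\infty,\qquad M^2h^4(d+\log L_0)\log L_0\to0,\qquad\max_{i\le L_0}\Delta_i\to0\ \text{ in probability}.
\]
Let $\bar a=\int a_L\dd\Pi$ be the mean acceptance rate. For every fixed $n\ge1$,
\[
\sup\Big\{\|\bP_L^nf-(1-\bar a)^nf\|:\ \|f\|_\infty\le1,\ \textstyle\int f\dd\Pi=0\Big\}\to0 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:misc}. Nothing is assumed about $\bar a$ or about the size of $L/L_0$. In the limit, MALT has the ACFs of the chain that draws an exact independent sample with probability $\bar a$ and otherwise stays in place. The description of MALT by an independent coin is established in \cite[Proposition 4]{RV} for one coordinate of a product target. For long trajectories, Proposition~\ref{prop:limit} gives it for all bounded functions on general log-concave targets.

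\subsection{Mixing bounds}

\begin{proposition}\label{prop:tv}
In the setting of Theorem~\ref{thm:main}, let $a\in[2\vartheta,1]$ and
\[
s\triangleq\Pi(a_L-b_{L_0}<a)+L_0e^{-p}.
\]
If the starting law satisfies $\mu_0\le B\,\Pi$, then for all $n\ge0$
\[
4\|\mu_0\bP_L^n-\Pi\|_{\rm TV}^2\le\chi^2(\mu_0\bP_L^n\,|\,\Pi)\le B(1-a/2)^n+8B^2s/a .
\]
\end{proposition}

The proof is in Appendix~\ref{app:misc}. Take $L_0=L$ and $\gamma=\sqrt m$, and suppose that $\underline a_L$ is bounded below by a constant outside a negligible set. Then logarithmically many trajectories of length $O(m^{-1/2})$ suffice. Within the range of Theorem~\ref{thm:main}, the cost of MALT is therefore $\widetilde O(1/(h\sqrt m))$ at any step-size for which this acceptance condition holds.

\section{Gradient complexity}\label{sec:cost}

Any a priori bound on the energy error now yields a mixing time. We illustrate this with a condition that measures the variation of the Hessian in an auxiliary norm, an idea used in \cite{MV}.

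\begin{assumption}\label{as:hess}
The potential is $C^2$ with $m\bI_d\preceq\nabla^2\Phi\preceq M\bI_d$ and $m>0$. For some $H\ge0$, $\beta\in[0,1]$ and some norm $|\cdot|_*\le|\cdot|$,
\[
|\nabla\Phi(x+w)-\nabla\Phi(x)-\nabla^2\Phi(x)w|\le H|w|_*^{1+\beta},\qquad x,w\in\R^d .
\]
\end{assumption}

\begin{theorem}\label{thm:cost}
Suppose that Assumption~\ref{as:hess} holds. Let $\varepsilon\in(0,1)$, $\mu_0\le B\,\Pi$ and
\[
\mathcal C\triangleq\sqrt\kappa\,d^{1/4}+\Big(\frac H{m^{1+\beta/2}}\Big)^{1/(1+\beta)}\big(\E|\xi|_*+d^{1/4}\big).
\]
There are universal constants $C_T,c_h,C_p$ with the following property. Choose
\[
p=C_p\log(2\mathcal CB/\varepsilon),\qquad\gamma=\sqrt m,\qquad h=\frac{c_h}{p\,\mathcal C\sqrt m},
\]
and let $L$ be the smallest even integer with $Lh\ge C_T/\sqrt m$. Then $\|\mu_0\bP_L^n-\Pi\|_{\rm TV}\le\varepsilon$ for $n\ge12\log(2B/\varepsilon^2)$. This accuracy is reached with $O(\mathcal Cp^2)$ gradient evaluations.
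\end{theorem}

The proof is in Appendix~\ref{app:cost}. We single out three cases.
\begin{itemize}
\item If $\Phi$ is an arbitrary quadratic plus $\sum_j\phi_j(x(j))$ with $|\phi_j'''|\le2H$, take $\beta=1$ and the $\ell^4$ norm. The cost is $\widetilde O\big((\sqrt\kappa+H^{1/2}m^{-3/4})d^{1/4}\big)$. This combines the $d^{1/4}$ scaling and the robustness to anisotropy, which \cite{RV} studies separately.
\item If the Hessian is $H$-Lipschitz in operator norm, the cost is $\widetilde O(\sqrt\kappa\,d^{1/4}+H^{1/2}m^{-3/4}d^{1/2})$. Each term is smaller than in \cite{BRb} by $d^{1/4}$. That bound also covers a Gaussian start, whereas our gain needs a warm start. The case $\beta=1$ may overlap with the results of \cite{BRc,Ob} for related samplers, and we claim no priority for these exponents.
\item The choice $\beta=0$, $H=M$, $|\cdot|_*=|\cdot|$ is always available. It gives $\widetilde O(\kappa\sqrt d)$, the minimax rate of the Metropolis adjusted Langevin algorithm \cite{WSC}.
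\end{itemize}

\section{Discussion}

The Gaussian model describes the accepted trajectories of MALT exactly, on every target, up to the choice of a distribution of scales. On log-concave targets, accepted trajectories decorrelate on the accelerated time scale. Regularity of the Hessian matters only through the energy error, which the user can observe.

These are results about MALT rather than about oracle complexity. Proximal constructions reach $\widetilde O(\sqrt\kappa\,d^{1/4})$ from a warm start without Hessian regularity \cite{CCLZ}. Theorem~\ref{thm:cost} ignores cancellations between the errors $\tau$ of successive steps, and a finer estimate could be inserted directly in Proposition~\ref{prop:tv}. We do not know whether the term $b_{L_0}$ can be removed from Theorem~\ref{thm:main}.

\appendix
\section{Table of notations}\label{app:not}

\begin{center}
\begin{tabular}{|c|c|l|}
\hline
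\textbf{Notation}&\textbf{Section}&\textbf{Definition}\\\hline
$\eta,\ \alpha$&1&$e^{-\gamma h/2}$ and $e^{-\gamma h}$\\
$\mathcal E_h,\ \tau,\ \Delta_i$&1&Energy error of a step, its trapezoidal part, error after $i$ steps\\
$\bP_L,\ \bA_L,\ a_L$&1&MALT operator, its accepted part, acceptance probability\\
$\rho_n,\ \bar\rho$&2&Gaussian ACFs and their critical envelope\\
$\underline a_L,\ b_L$&3&Running acceptance probability, and $a_L-\underline a_L$\\
$T_*$&3&$1/\gamma+\gamma/m$\\
$\bO,\ \bS,\ \bR,\ \bK$&B&Refreshment, flip, leapfrog involution, lifted step\\
$\omega,\ \tw,\ r$&C&Leapfrog and proximal laws of a pair, and $\log(\dd\tw/\dd\omega)$\\
$\cB$&C&Set of pairs on which the two laws are comparable\\\hline
\end{tabular}
\end{center}

\section{Proofs of Section 2}

\subsection{Proof of Theorem~\ref{thm:mix}}\label{app:mix}

The theorem follows from a statement about two operators.

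\begin{lemma}\label{lem:spec}
Let $\alpha\in(0,1)$. Let $\bR,\bJ$ be self-adjoint operators on a real Hilbert space, with $-1\le\bR\le1$ and $-\alpha\le\bJ\le1$. If $\bJ F=F$ and $\|F\|=1$, there is a probability measure $\nu$ on $[-1,1]$ such that $c_n\triangleq\la F,(\bR\bJ)^nF\ra=\int\rho_n\dd\nu$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Compress $\bR$ and $\bJ$ to the span of all words of length at most $2N$ in these operators, applied to $F$. This preserves the hypotheses and $c_0,\dots,c_N$. Probability measures on $[-1,1]$ form a weakly compact set, so we may assume that the space has finite dimension. We complexify it, with a scalar product linear in the first variable. From $(1-\bJ)(\bJ+\alpha)\ge0$ we get
\begin{equation}\label{eq:J}
\|\bJ Y\|^2\le(1-\alpha)\la\bJ Y,Y\ra+\alpha\|Y\|^2 .
\end{equation}

Let $\Omega=\{z\in\mathbb C:|z|^2>\alpha\}\setminus[-1,1]$. We claim that $z-\bR\bJ$ is invertible on $\Omega$. This is clear if $|z|>1$. If $z$ is not real and $zY=\bR\bJ Y$, then $z\la Y,\bJ Y\ra=\la\bR\bJ Y,\bJ Y\ra$ is real, so $\la Y,\bJ Y\ra=0$. Then \eqref{eq:J} gives $|z|^2\|Y\|^2\le\alpha\|Y\|^2$, so $Y=0$.

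For $z\in\Omega$, put $X=(1+\alpha)z(z-\bR\bJ)^{-1}F-\alpha F$. Then
\begin{equation}\label{eq:X}
z(X-F)=\bR(\bJ X+\alpha F).
\end{equation}
Write $X=gF+Y$ with $Y\perp F$, and note that $\bJ Y\perp F$. Let $q=\la\bJ Y,Y\ra\ge-\alpha\|Y\|^2$. Write $g=g_1+ig_2$ and $z=z_1+iz_2$, and suppose that $z_2>0$.

Since $\bR$ is self-adjoint, pairing \eqref{eq:X} with $\bJ X+\alpha F$ shows that $z[(g-1)(\bar g+\alpha)+q]$ is real. This means
\[
q=\alpha+(1-\alpha)g_1-|g|^2-(1+\alpha)g_2z_1/z_2 .
\]
Since $\bR$ is a contraction, \eqref{eq:X} and \eqref{eq:J} give
\[
|z|^2|g-1|^2-|g+\alpha|^2\le(1-\alpha)q-(|z|^2-\alpha)\|Y\|^2\le\frac{|z|^2-\alpha^2}\alpha\,q .
\]
Substitute the value of $q$ and multiply by $\alpha/(1+\alpha)$. The constant terms cancel, leaving
\begin{equation}\label{eq:pick}
0\le(|z|^2-\alpha)|g|^2\le(|z|^2+\alpha^2)g_1-(|z|^2-\alpha^2)\frac{g_2z_1}{z_2}=\frac{|z|^2}{z_2}\im\big[(z-\alpha^2/z)\bar g\big].
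\end{equation}

The map $\zeta=(z+\alpha/z)/(1+\alpha)$ is a conformal bijection from $\Omega$ onto $\mathbb C\setminus[-1,1]$, and preserves the sign of the imaginary part. Define $G(\zeta)=(1+\alpha)g(z)/(z-\alpha^2/z)$. This function is holomorphic, is real for real $\zeta$, and satisfies $\zeta G(\zeta)\to1$ at infinity. By \eqref{eq:pick}, $\im G\le0$ on the upper half-plane. Nevanlinna's representation theorem gives $G(\zeta)=\int(\zeta-t)^{-1}\nu(\dd t)$ for a probability measure $\nu$ on $[-1,1]$. For large $|z|$ this reads
\[
1+(1+\alpha)\sum_{n\ge1}c_nz^{-n}=g(z)=\int\frac{z^2-\alpha^2}{z^2-(1+\alpha)tz+\alpha}\,\nu(\dd t).
\]
By \eqref{eq:rho}, the integrand equals $1+(1+\alpha)\sum_{n\ge1}\rho_n(t)z^{-n}$. Comparing coefficients ends the proof.
\end{proof}

We now lift the OBABO chain. Identify a state $(x,v)$ with the pair of positions $(x,x')$ of its leapfrog step. Equip $\R^{2d}\times(0,\infty)$ with the measure $\Pi_*\otimes\dd u$, and set
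\[
\Theta(x,v,u)=\big(\theta_h(x,v),\,ue^{\mathcal E_h(x,x')}\big),\qquad\varphi(x,v,u)=(x,-v,u).
\]
The map $\theta_h$ preserves volume and $\Pi_*\circ\theta_h=e^{-\mathcal E_h}\Pi_*$, so $\Theta$ preserves $\Pi_*\otimes\dd u$. The map $\iota=\varphi\circ\Theta$ exchanges $x$ and $x'$. It is an involution because $\mathcal E_h$ is antisymmetric.

Let $\cG$ be an $\iota$-invariant set. On $\mathbb L_2(\Pi_*\otimes\dd u)$, define
\[
\bO F=\E\big[F(x,\eta v+\sqrt{1-\eta^2}\,\xi,u)\big],\quad\bS F=F\circ\varphi,\quad\bR F=\one_\cG\,F\circ\iota,\quad\bK=\bO\bR\bS\bO .
\]
The first three operators are self-adjoint contractions. On Hermite polynomials of degree $k$ in $v$, the operators $\bO$ and $\bS$ act as $\eta^k$ and $(-1)^k$. Hence $\bK^*=\bS\bK\bS$, and $\bJ\triangleq\bS\bO^2$ has spectrum in $[-\alpha,1]$.

The operator $\bK$ is the transition operator of $(x_i,v_i,Ue^{\Delta_i})$, killed at the first leapfrog update that starts outside $\cG$. With $\hat f=f(x)\one_{u\le1}$, we therefore have
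\begin{equation}\label{eq:lift}
\E\big[g(x_0)f(x_L);\ Ue^{\Delta_L}\le1,\text{ not killed}\big]=\la\hat g,\bK^L\hat f\ra=\la\hat g,(\bR\bJ)^L\hat f\ra .
\end{equation}
This expression is symmetric in $f$ and $g$. When $\cG$ is the whole space, it equals $\la g,\bA_Lf\ra$, and Lemma~\ref{lem:spec} gives $\nu_f$. The measure is unique because $\rho_n$ has degree $n$. \qed

\subsection{Proof of Proposition~\ref{prop:res}}\label{app:res}

Let $t_c=2\eta/(1+\alpha)\in[\eta,1)$, and note that $\rho_n(-t)=(-1)^n\rho_n(t)$.

\begin{lemma}\label{lem:rho}
If $|t|\le t_c$, then $|\rho_n(t)|\le\bar\rho(nh)$. If $t\in[t_c,1]$, then $\rho_n(t)$ is nonnegative and non-increasing in $n$.
\end{lemma}

\begin{proof}
For $t=t_c\cos\psi$, solving \eqref{eq:rho} gives
\[
\rho_n(t)=\eta^n\Big(\cos n\psi+\tanh(\gamma h/2)\cos\psi\,\frac{\sin n\psi}{\sin\psi}\Big).
\]
The first claim follows from $|\sin n\psi|\le n|\sin\psi|$.

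For $t\ge t_c$, the recurrence has roots $0<z_-\le z_+$, with $z_-\le\eta\le t$. Any solution obeys $w_{n+1}-z_-w_n=z_+^n(w_1-z_-w_0)$. It is thus nonnegative if $w_0\ge0$ and $w_1\ge tw_0$. This applies to $w_n=\rho_n$. It also applies to $w_n=\rho_n-\rho_{n+1}$, for which $w_0=1-t$ and $w_1=(1-t)(\alpha+(1+\alpha)t)$.
\end{proof}

As $\bar\rho$ is decreasing and $L_0$ is even, we get $\rho_L^2\le|\rho_L|\le\rho_{L_0}+2\bar\rho(L_0h)$ on $[-1,1]$. It remains to show that $\|\bA_Lf\|^2\le\int\rho_L^2\dd\nu_f$.

Put $\nu_{f,g}=(\nu_{f+g}-\nu_{f-g})/4$. For all real $\lambda$,
\[
\nu_f+2\lambda\nu_{f,g}+\lambda^2\nu_g=\nu_{f+\lambda g}\ge0,
\]
since both sides give the same integral to each $\rho_n$. Densities with respect to a dominating measure thus satisfy $\nu_{f,g}^2\le\nu_f\nu_g$. By the Cauchy--Schwarz inequality,
\[
\la g,\bA_Lf\ra^2=\Big(\int\rho_L\dd\nu_{f,g}\Big)^2\le\|g\|^2\int\rho_L^2\dd\nu_f .
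\]
Taking $g=\bA_Lf$ concludes. \qed

We record for later use that, by \eqref{eq:rho}, for $z>1$ and $t\in[-1,1]$,
\begin{equation}\label{eq:k}
k_z(t)\triangleq(z-1)\sum_{n\ge0}z^{-n-1}\rho_n(t)=\frac{(z-1)(z-\alpha t)}{(z-1)(z-\alpha)+(1+\alpha)z(1-t)}>0 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:sde}}\label{app:sde}

Fix $T$ and the initial state, and let $L=\lfloor T/h\rfloor$. By \cite[Proposition 1]{RV}, the OBABO chain can be coupled with \eqref{eq:sde} so that their $\mathbb L_2$ distance is $O(h)$ at each step up to time $T$. In particular its second moments stay bounded. Since $|\tau(x,x')|\le M|x'-x|^2$, \eqref{eq:energy} shows that $\Delta_L\to0$ in probability as $h\to0$. Dominated convergence gives $\la f,\bA_Lf\ra\to c(T)\triangleq\E[f(X_0)f(X_T)]$.

Hence $\int k_{1+\lambda h}\dd\nu_f\to\lambda\int_0^\infty e^{-\lambda T}c(T)\dd T$ for each $\lambda>0$. Change variables to $\mu=2(1-t)/h^2$, and let $\nu$ be a weak limit point on $[0,\infty]$ of the image of $\nu_f$. By \eqref{eq:k}, $k_{1+\lambda h}$ converges uniformly in $\mu$ to the integrand on the right of
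\[
\lambda\int_0^\infty e^{-\lambda T}c(T)\,\dd T=\int\frac{\lambda(\lambda+\gamma)}{\lambda(\lambda+\gamma)+\mu}\,\nu(\dd\mu).
\]
Letting $\lambda\to\infty$ gives $\nu([0,\infty))=c(0)=\|f\|^2$, so there is no mass at infinity. The integrand is $\lambda$ times the Laplace transform of $\varrho_\mu$, and $|\varrho_\mu|\le1$. Uniqueness of Laplace transforms concludes. \qed

\section{Proofs of Section 3}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We compare one leapfrog step with an exactly reversible step, as \cite{CLA} does for a different purpose. Our reference step is that of the proximal sampler \cite{LST21}.

Let $\omega$ be the law of the leapfrog pair $(x,x')$ when $(x,v)\sim\Pi_*$. Refreshments preserve $\Pi_*$, and so does $\theta_h$ when weighted by $e^{-\mathcal E_h}$. This gives an identity of Jarzynski type \cite{Jar}: for every Borel set $A$ of pairs,
\begin{equation}\label{eq:jar}
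\E\big[e^{-\Delta_i}\one_A(x_i,x_{i+1})\big]=\omega(A).
\end{equation}
Next, draw $x\sim\Pi$, put $y=x+h\xi/\sqrt2$, and draw $x'$ from the density
\[
\pi_y(x')\propto\exp\{-\Phi(x')-|x'-y|^2/h^2\}.
\]
Given $y$, the points $x$ and $x'$ are independent with law $\pi_y$. We write $\widetilde\E$ for this expectation and $\tw$ for the law of $(x,x')$. The law $\tw$ is symmetric, and both $\omega$ and $\tw$ have first marginal $\Pi$. Let $r=\log(\dd\tw/\dd\omega)$, and define the symmetric set
\[
\cB=\big\{(x,x'):\ |r(x,x')|\vee|r(x',x)|\vee h|\nabla\Phi(x)-\nabla\Phi(x')|\le\delta\big\}.
\]

\begin{lemma}\label{lem:good}
There is a universal $C_1\ge1$ such that, if $\delta\triangleq C_1Mh^2\sqrt{p(d+p)}\le1$, then $\omega(\cB^c)\vee\tw(\cB^c)\le e^{-p}$.
\end{lemma}

The proof is in Appendix~\ref{app:good}. We take $C_0\ge C_1$. The theorem is then trivial if $\delta>1$, so we assume $\delta\le1$. In particular $Mh^2\le1$.

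We use the construction of Appendix~\ref{app:mix} with the $\iota$-invariant set
\[
\cG=\big\{(x,x')\in\cB,\ u\le1,\ ue^{\mathcal E_h(x,x')}\le1\big\}.
\]
Then $\bK$ and $\bK^*$ are sub-Markov operators on $\mathcal H=\mathbb L_2(\Pi_*\otimes{\rm Unif}(0,1))$. We regard $\mathbb L_2(\Pi)$ as a subspace of $\mathcal H$. The core of the proof is the bound
\begin{equation}\label{eq:core}
\la f,\bK^{L_0}f\ra\le C\Big(\frac{T_*}{L_0h}+\delta\Big)\|f\|^2\qquad\text{for centered }f\in\mathbb L_2(\Pi),
\end{equation}
which holds however often the chain is killed.

The functions $f=\nabla\Phi^\top\nabla g-\tr\nabla^2g$ with $g\in C_c^\infty(\R^d)$ are dense among the centered functions; see \cite{CFM}. It suffices to prove \eqref{eq:core} for such an $f$ with $\|f\|=1$. Bochner's identity \cite{BGL} reads
\[
\|f\|^2=\int\big(|\nabla^2g|_{\rm F}^2+\nabla g^\top\nabla^2\Phi\,\nabla g\big)\dd\Pi,
\]
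where $|\cdot|_{\rm F}$ is the Frobenius norm. Also $\int|\nabla g|^2\dd\Pi=\la f,g\ra\le\operatorname{Var}_\Pi(g)^{1/2}$. Assumption~\ref{as:cvx} therefore gives
\begin{equation}\label{eq:boch}
\int|\nabla^2g|_{\rm F}^2\dd\Pi\le1,\qquad\int|\nabla g|^2\dd\Pi\le\frac1m .
\end{equation}
Set $Q(x,v)=v^\top\nabla g(x)$, so that $\|Q\|\le m^{-1/2}$. Let $D=Q\circ\theta_h-Q$, viewed as a function of $(x,x')$.

\begin{lemma}[Bochner identity for a leapfrog step]\label{lem:boch}
We can write
\[
D/h=-\tfrac12\big(f(x)+f(x')\big)+N_1+N_2,
\]
where $\widetilde\E[N_1|y]=0$, $\widetilde\E N_1^2\le9$ and $\widetilde\E[\one_\cB N_2^2]\le\delta^2$. Consequently $\|\one_\cG D\|\le Ch$.
\end{lemma}

\begin{proof}
A prime denotes evaluation at $x'$. Since $v=(x'-x)/h+h\nabla\Phi/2$ and $v'=(x'-x)/h-h\nabla\Phi'/2$,
\[
D/h=h^{-2}(x'-x)^\top(\nabla g'-\nabla g)-\tfrac12\big(f+\tr\nabla^2g\big)-\tfrac12\big(f'+\tr\nabla^2g'\big).
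\]
Let $Z=\nabla\Phi(x)+2(x-y)/h^2=-\nabla\log\pi_y(x)$ and $Y=\nabla g(x)-\int\nabla g\,\dd\pi_y$. Then
\[
2h^{-2}(x'-x)=(Z'-Z)-(\nabla\Phi'-\nabla\Phi),\qquad\nabla g'-\nabla g=Y'-Y .
\]
The decomposition therefore holds with
\begin{align*}
2N_1&=(Z^\top Y-\tr\nabla^2g)+(Z'^\top Y'-\tr\nabla^2g')-Z^\top Y'-Z'^\top Y,\\
2N_2&=-(\nabla\Phi'-\nabla\Phi)^\top(Y'-Y).
\end{align*}
The four terms of $2N_1$ are centered given $y$: the first two by integration by parts, the last two by independence.

The Hessian of $-\log\pi_y$ lies between $2h^{-2}\bI_d$ and $3h^{-2}\bI_d$. The Poincar\'e inequality for $\pi_y$ and \eqref{eq:boch} give $\widetilde\E|Y|^2\le h^2/2$. Bochner's identity for $\pi_y$, applied to the gradient field $Y$, gives
\[
\widetilde\E(Z^\top Y-\tr\nabla^2g)^2\le1+3h^{-2}\widetilde\E|Y|^2\le5/2 .
\]
Integration by parts gives $\widetilde\E[ZZ^\top|y]\preceq3h^{-2}\bI_d$, so $\widetilde\E(Z^\top Y')^2\le3/2$. Hence $\widetilde\E N_1^2\le(\sqrt{5/2}+\sqrt{3/2})^2\le9$.

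On $\cB$ we have $|N_2|\le\delta|Y'-Y|/(2h)$, and $\widetilde\E|Y'-Y|^2\le h^2$. The last claim follows because $\omega\le e\,\tw$ on $\cB$.
\end{proof}

For $F\in\mathcal H$, we measure the norm lost in one step by
\[
\mathsf d(F)=\Big(\frac{\|F\|^2-\|\bK^*F\|^2}{1-\alpha}\Big)^{1/2},\qquad\mathsf e(F)=\mathsf d(F)+\sqrt\delta\,\|F\| .
\]

\begin{lemma}[One step]\label{lem:step}
For every $F\in\mathcal H$:
\begin{enumerate}
\item[(i)] $|\la F,Q\ra|\le\mathsf d(F)/\sqrt m$;
\item[(ii)] $|\la F-\bK^*F,f\ra|\le C\,\mathsf e(F)$;
\item[(iii)] $|\la\bO F,\one_\cG D\ra+h\la F,f\ra|\le Ch\,\mathsf e(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G_1=\bO F$ and $G_2=\bR G_1$, so that $\bK^*F=\bS\bO G_2$ and
\[
\|F\|^2-\|\bK^*F\|^2=\big(\|F\|^2-\|\bO F\|^2\big)+\|\one_{\cG^c}G_1\|^2+\big(\|G_2\|^2-\|\bO G_2\|^2\big).
\]
Let $\bE$ denote averaging over $v$. The Hermite expansion gives $\|G\|^2-\|\bO G\|^2\ge(1-\alpha)\|G-\bE G\|^2$ for all $G$. Moreover $G_1-\bE F=\bO(F-\bE F)$. Thus
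\begin{equation}\label{eq:four}
\|F-\bE F\|\vee\|G_1-\bE F\|\vee\|\one_{\cG^c}G_1\|\vee\|G_2-\bE G_2\|\le\mathsf d(F).
\end{equation}
Since $\bE Q=0$, this proves (i).

We integrate out $u\in(0,1)$ and define
\[
j_1=\int\one_\cG G_1\,\dd u,\qquad j_2=\int G_2\,\dd u,\qquad\phi_1=\int\bE F\,\dd u,\qquad\phi_2=\int\bE G_2\,\dd u .
\]
The $j_k$ are functions of $(x,x')$ that vanish outside $\cB$. The $\phi_k$ are functions of $x$ with $\|\phi_k\|\le\|F\|$, and
\[
\la F,f\ra=\la\phi_1,f\ra,\qquad\la\bK^*F,f\ra=\la\phi_2,f\ra .
\]
By \eqref{eq:four}, $\|j_k-\phi_k\|_{\mathbb L_2(\omega)}\le2\mathsf d(F)$.

We move this estimate to $\tw$. On $\cB$ we have $|j_ke^{-r}-\phi_k|\le e|j_k-\phi_k|+2\delta|\phi_k|$ and $\tw\le e\,\omega$. Moreover $\tw(\cB|x)\ge e^{-\delta}\omega(\cB|x)$, so that $\tw(\cB^c|x)\le\delta+\omega(\cB^c|x)$. As $j_k=0$ on $\cB^c$,
\[
\int_{\cB^c}\phi_k^2\,\dd\tw\le\delta\|F\|^2+\int_{\cB^c}(j_k-\phi_k)^2\dd\omega\le\delta\|F\|^2+4\mathsf d(F)^2 .
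\]
Hence $\|j_ke^{-r}-\phi_k\|_{\mathbb L_2(\tw)}\le C\mathsf e(F)$.

Since $\iota$ preserves the measure, $j_2\omega$ is the image of $j_1\omega$ under the exchange of $x$ and $x'$. Let $\Lambda=j_1e^{-r}$ be the density of $j_1\omega$ with respect to the symmetric law $\tw$. Then $\Lambda(x',x)=(j_2e^{-r})(x,x')$. So $\Lambda$ is within $C\mathsf e(F)$ of both $\phi_1(x)$ and $\phi_2(x')$ in $\mathbb L_2(\tw)$.

Put $\lambda(y)=\widetilde\E[\phi_1(x)|y]$. By conditional independence,
\[
\widetilde\E\big(\phi_1(x)-\lambda(y)\big)^2\le\widetilde\E\big(\phi_1(x)-\phi_2(x')\big)^2\le C\mathsf e(F)^2 .
\]
Therefore $\Lambda$, $\phi_1(x)$ and $\phi_2(x')$ are all within $C\mathsf e(F)$ of $\lambda(y)$. It follows that $\la\phi_1,f\ra$ and $\la\phi_2,f\ra$ are both within $C\mathsf e(F)$ of
\[
I\triangleq\widetilde\E[\lambda(y)f(x)]=\widetilde\E[\lambda(y)f(x')].
\]
This proves (ii).

Finally, $\la\bO F,\one_\cG D\ra=\widetilde\E[\Lambda D]$. Insert the decomposition of Lemma~\ref{lem:boch}. Since $\Lambda$ vanishes outside $\cB$ and $\widetilde\E\Lambda^2\le e\|F\|^2$, we have $|\widetilde\E[\Lambda N_2]|\le C\delta\|F\|$. In the other terms, replace $\Lambda$ by $\lambda(y)$ at a cost $C\mathsf e(F)$, and use $\widetilde\E[\lambda(y)N_1]=0$. This gives $|\widetilde\E[\Lambda D]/h+I|\le C\mathsf e(F)$, and (iii) follows.
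\end{proof}

Let $n=\lceil1/(\gamma h)\rceil$ and $\Gamma=1+\gamma/\sqrt m$. Since $\gamma h\le1$,
\[
1\le n\gamma h\le2,\qquad1/2\le n(1-\alpha)\le2,\qquad\eta\ge1/2 .
\]

\begin{lemma}[One friction time]\label{lem:window}
For every $F\in\mathcal H$,
\[
|\la F,f\ra|\le C\,\Gamma\Big(\sqrt{n\la F,F-\bK^*F\ra}+n\|F-\bK^*F\|\Big)+C\sqrt\delta\,\|F\| .
\]
\end{lemma}

\begin{proof}
Put $F_i=(\bK^*)^iF$ and $\mathcal D=\|F\|^2-\|F_n\|^2$. Then $\sum_{i<n}\mathsf d(F_i)^2=\mathcal D/(1-\alpha)$, so
\begin{equation}\label{eq:avg}
\frac1n\sum_{i<n}\mathsf d(F_i)\le\sqrt{2\mathcal D}.
\end{equation}
From $\bO Q=\eta Q$ we obtain
\[
\bK Q=\eta\bO[\one_\cG(Q+D)]=\alpha Q+\eta\bO[\one_\cG D]-\eta\bO[\one_{\cG^c}Q].
\]
Pair this with $F_i$ and sum over $i<n$. With the positivity preserving operator $\bN G\triangleq\sum_{i<n}\bK^i\bO[\one_{\cG^c}G]$, the result is
\begin{equation}\label{eq:balance}
\eta\sum_{i<n}\la\bO F_i,\one_\cG D\ra=\la F_n-F,Q\ra+(1-\alpha)\sum_{i<n}\la F_i,Q\ra+\eta\la F,\bN Q\ra .
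\end{equation}

The last term accounts for killed trajectories. The Cauchy--Schwarz inequality gives
\[
\la F,\bN Q\ra^2\le\la F^2,\bN1\ra\,\la1,\bN(Q^2)\ra .
\]
Since $\bO\one_{\cG^c}=1-\bK1$, we have $\bN1=1-\bK^n1$. Jensen's inequality gives $F_n^2\le(\bK^*)^n(F^2)$, and so $\la F^2,\bN1\ra\le\mathcal D$.

For the second factor, use $\bO(Q^2)\le Q^2+(1-\alpha)|\nabla g|^2$ twice, once directly and once inside $\bK(Q^2)$. This gives $\bO[\one_{\cG^c}Q^2]\le Q^2-\bK(Q^2)+W$, where
\[
W=(1-\alpha)\big(|\nabla g|^2+\bK|\nabla g|^2\big)+\bO\big[\one_\cG(2|QD|+D^2)\big]\ge0 .
\]
Apply $\bK^i$, sum over $i<n$ and integrate. The terms in $Q^2$ telescope, and $\bK$ does not increase the integral of a nonnegative function. By \eqref{eq:boch} and Lemma~\ref{lem:boch},
\[
\la1,\bN(Q^2)\ra\le\|Q\|^2+n\la1,W\ra\le\frac5m+Cn\Big(\frac h{\sqrt m}+h^2\Big)\le C\,\frac{\Gamma^2}{\gamma^2}.
\]
Thus $|\la F,\bN Q\ra|\le C\Gamma\sqrt{\mathcal D}/\gamma$.

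Divide \eqref{eq:balance} by $\eta nh\ge1/(2\gamma)$. Use Lemma~\ref{lem:step}(i) and (iii), together with \eqref{eq:avg} and the bound $\|F_i-F\|\le n\|F_1-F\|$ for $i\le n$. We obtain
\begin{equation}\label{eq:obs}
|\la F,f\ra|\le C\Gamma\big(\sqrt{\mathcal D}+n\|F-F_1\|\big)+C\sqrt\delta\,\|F\| .
\end{equation}

It remains to bound $\mathcal D$. For any contraction $\mathbf T$,
\begin{equation}\label{eq:contr}
2\la F,F-\mathbf TF\ra=\|F-\mathbf TF\|^2+\big(\|F\|^2-\|\mathbf TF\|^2\big),
\end{equation}
and both terms on the right are nonnegative. Let $w_k=\la F,F-F_k\ra$ and $\bar w=\max_{k\le n}w_k$. Then $\mathcal D\le2\bar w$, and $\|F-\bK^iF\|^2\le2\bar w$ for $i\le n$. For $k\le n$,
\[
w_k=\sum_{i<k}\la\bK^iF,F-F_1\ra\le nw_1+\sqrt{2\bar w}\,n\|F-F_1\|\le nw_1+\frac{\bar w}2+n^2\|F-F_1\|^2 .
\]
Hence $\mathcal D\le4nw_1+4n^2\|F-F_1\|^2$. Inserting this in \eqref{eq:obs} proves the lemma.
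\end{proof}

\emph{Proof of \eqref{eq:core}.} For each sign, let $F^\pm\in\mathcal H$ solve $F^\pm+L_0(F^\pm\mp\bK^*F^\pm)=f$. The solution is a Neumann series. Put
\[
Y_\pm\triangleq\la F^\pm,f\ra=\|F^\pm\|^2+L_0\la F^\pm,F^\pm\mp\bK^*F^\pm\ra .
\]
Both terms on the right are nonnegative, so each is at most $Y_\pm$. It follows that $\|F^\pm\|\le1$ and $\|F^\pm\mp\bK^*F^\pm\|\le2/L_0$. Lemma~\ref{lem:window} gives
\[
Y_+\le C\Gamma\big(\sqrt{nY_+/L_0}+n/L_0\big)+C\sqrt{\delta Y_+}.
\]
By \eqref{eq:contr} with $\mathbf T=-\bK^*$, we have $\mathsf d(F^-)^2\le4nY_-/L_0$. Lemma~\ref{lem:step}(ii) then gives
\[
2Y_-=\la F^-+\bK^*F^-,f\ra+\la F^--\bK^*F^-,f\ra\le2/L_0+C\sqrt{nY_-/L_0}+C\sqrt{\delta Y_-}.
\]
Solving these two inequalities, and using $\Gamma^2nh\le4T_*$,
\[
Y_++Y_-\le C\Big(\frac{\Gamma^2n}{L_0}+\delta\Big)\le C\Big(\frac{T_*}{L_0h}+\delta\Big).
\]

By Lemma~\ref{lem:spec} and \eqref{eq:lift}, there is a probability measure $\nu$ with $\la f,\bK^if\ra=\int\rho_i\dd\nu$ for all $i$. With $z=1+1/L_0$, the Neumann series gives $Y_\pm=\int k_z(\pm t)\,\nu(\dd t)$. The function $k_z$ is positive by \eqref{eq:k}. For $t\ge t_c$, Lemma~\ref{lem:rho} gives
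\[
k_z(t)\ge(1-z^{-L_0})\rho_{L_0}(t)\ge\rho_{L_0}(t)/2 .
\]
Splitting $[-1,1]$ at $\pm t_c$, we conclude that $\la f,\bK^{L_0}f\ra\le\bar\rho(L_0h)+2(Y_++Y_-)$. Since $\bar\rho(T)\le C/(\gamma T)\le CT_*/T$, this proves \eqref{eq:core}.

\emph{Conclusion.} Now let $f$ be bounded and centered. Let $\mathcal A$ be the event that $Ue^{\Delta_{L_0}}\le1$ although the chain is killed within $L_0$ steps. Apply \eqref{eq:lift} with and without killing. Both forms are symmetric, so $2f(x_0)f(x_{L_0})\le f(x_0)^2+f(x_{L_0})^2$ yields
\[
\la f,\bA_{L_0}f\ra-\la f,\bK^{L_0}f\ra=\E[f(x_0)f(x_{L_0})\one_{\mathcal A}]\le\E[f(x_0)^2\one_{\mathcal A}].
\]
The part of $\mathcal A$ on which $Ue^{\Delta_i}>1$ for some $i\le L_0$ has conditional probability $b_{L_0}(x_0)$. On the rest of $\mathcal A$, there is an $i<L_0$ with $U\le e^{-\Delta_i}$ and $(x_i,x_{i+1})\notin\cB$. By \eqref{eq:jar} and Lemma~\ref{lem:good}, this has probability at most $L_0e^{-p}$. Hence
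\[
\la f,\bA_{L_0}f\ra\le C\Big(\frac{T_*}{L_0h}+\delta\Big)\|f\|^2+\int f^2b_{L_0}\dd\Pi+L_0e^{-p}\|f\|_\infty^2 .
\]
Proposition~\ref{prop:res} now gives the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:good}}\label{app:good}

In this proof, $C$ and $c$ do not depend on $C_1$. We write $R=\sqrt{d+p}$.

We begin with a known tail bound for the gradient; see \cite{Neg}. The inequality $\Phi(x-w)\le\Phi(x)-w^\top\nabla\Phi(x)+M|w|^2/2$ gives $\int e^{w^\top\nabla\Phi}\dd\Pi\le e^{M|w|^2/2}$. Averaging over $w\sim\mathcal N(0,\bI_d/(2M))$ yields $\int e^{|\nabla\Phi|^2/(4M)}\dd\Pi\le2^{d/2}$. Therefore
\begin{equation}\label{eq:tail}
\Pi(\mathcal X^c)\le e^{-p}/8,\qquad\mathcal X\triangleq\{x:|\nabla\Phi(x)|\le4\sqrt MR\}.
\end{equation}

Next we compute $r$. Define
\[
\Psi(x)=-\log\E e^{-\Phi(x+h\xi/\sqrt2)},\qquad\Xi(x)=\log\E e^{\Psi(x+h\xi/2)},\qquad\bar x=(x+x')/2 .
\]
Integrating out $y$ shows that, under $\tw$, the density of $x'$ given $x$ is the $\mathcal N(x,h^2\bI_d)$ density multiplied by $e^{\Xi(\bar x)-\Phi(x')}$. Consequently
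\begin{align*}
r&=\Xi(\bar x)-\Phi(x')+\tfrac12(x'-x)^\top\nabla\Phi(x)+\tfrac{h^2}8|\nabla\Phi(x)|^2,\\
\nabla_vr&=h\big[\tfrac12\nabla\Xi(\bar x)+\tfrac12\nabla\Phi(x)-\nabla\Phi(x')\big].
\end{align*}

To estimate $\nabla\Xi$, let $G$ have an $M$-Lipschitz gradient and let $\sigma^2\le h^2/2$. The gradient of $-\log\E e^{-G(x+\sigma\xi)}$ is $\E\nabla G(X)$, where $X$ has density proportional to $\exp\{-G(X)-|X-x|^2/(2\sigma^2)\}$. Put $\ell^2=\E|X-x|^2$. Integration by parts gives $\ell^2/\sigma^2\le d+|\nabla G(x)|\ell+M\ell^2$. Since $M\sigma^2\le1/2$, we deduce
\[
|\E\nabla G(X)-\nabla G(x)|\le M\ell\le M\big(h\sqrt d+h^2|\nabla G(x)|\big).
\]
The function $\Psi$ is convex by Pr\'ekopa's theorem, and $\nabla^2\Psi(y)=\int\nabla^2\Phi\,\dd\pi_y-\operatorname{Cov}_{\pi_y}(\nabla\Phi)\preceq M\bI_d$. We may thus apply the last display to $G=\Phi$ and to $G=-\Psi$. This gives
\[
|\nabla\Xi-\nabla\Phi|\le CM\big(h\sqrt d+h^2|\nabla\Phi|\big).
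\]
For $x\in\mathcal X$, it follows that
\begin{equation}\label{eq:gradr}
|x'-x|\le h(|v|+2R),\qquad|\nabla_vr|\le CMh^2(|v|+R).
\end{equation}

Fix $x\in\mathcal X$ and take expectations over $v\sim\mathcal N(0,\bI_d)$. We use the Maurey--Pisier inequality \cite{Pis}: for convex $\psi$, smooth $G$ and $\xi$ independent of $v$,
\begin{equation}\label{eq:pisier}
\E\,\psi\big(G(v)-\E G(v)\big)\le\E\,\psi\big(\tfrac\pi2\,\xi^\top\nabla G(v)\big).
\end{equation}
With \eqref{eq:gradr}, it gives
\[
\E e^{\lambda(r-\E r)}\le\exp\{C\lambda^2M^2h^4R^2\}\qquad\text{for }|\lambda|\le c/(Mh^2).
\]
For $C_1$ large, the values $\lambda=1,2$ are allowed. Since $\E e^r=1$, the first gives $0\le-\E r\le CM^2h^4R^2\le\delta/2$. The second gives $\E e^{2r}\le C$. Chernoff's bound with $\lambda=\pm c\sqrt p/(Mh^2R)$ gives
\[
\PP(|r|>\delta)\le2\exp\{(C-cC_1/2)p\}.
\]

Let $\cB_0=\{|r(x,x')|\vee h|\nabla\Phi(x)-\nabla\Phi(x')|\le\delta\}$. By \eqref{eq:gradr}, the second constraint holds when $|v|\le(C_1-2)R$. Given any $c_0>0$, a large enough $C_1$ thus ensures $\omega(\cB_0^c|x)\le c_0e^{-2p}$ on $\mathcal X$. The Cauchy--Schwarz inequality and $\E e^{2r}\le C$ then give $\tw(\cB_0^c|x)\le C\sqrt{c_0}\,e^{-p}$.

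Taking $c_0$ small and using \eqref{eq:tail}, both laws give $\cB_0^c$ a mass at most $e^{-p}/4$. The set $\cB$ is the intersection of $\cB_0$ with its transpose. As $\tw$ is symmetric and $\omega\le e\,\tw$ on $\cB_0$, we get $\tw(\cB^c)\le e^{-p}/2$ and $\omega(\cB^c)\le(1+e)e^{-p}/4\le e^{-p}$. \qed

\subsection{Proofs of Propositions~\ref{prop:limit} and \ref{prop:tv}}\label{app:misc}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
We have $L_0\ge\gamma L_0h\ge L_0h/T_*\to\infty$. Also $\int b_{L_0}\dd\Pi\le1-\int\underline a_{L_0}\dd\Pi\to0$. Let $\epsilon$ be the supremum of $\|\bA_Lf\|$ over centered $f$ with $\|f\|_\infty\le1$. Theorem~\ref{thm:main} with $p=2\log L_0$ shows that $\epsilon\to0$.

The choice $f=a_L-\bar a$ gives
\[
\|a_L-\bar a\|^2=\la f,\bA_L1\ra=\la\bA_Lf,1\ra\le\epsilon .
\]
By \eqref{eq:split}, $\|\bP_Lf-(1-\bar a)f\|\le\epsilon+\sqrt\epsilon$ for every $f$ in the class. Since $\bP_L$ is a contraction, the error after $n$ iterations is at most $n(\epsilon+\sqrt\epsilon)$.
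\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tv}]
The function $1-a_L+b_{L_0}$ is at most $2$ everywhere. By \eqref{eq:split} and Theorem~\ref{thm:main}, every bounded centered $g$ satisfies
\[
|\la g,\bP_Lg\ra|\le(1-a/2)\|g\|^2+2s\|g\|_\infty^2 .
\]
Let $f$ be centered with $\|f\|_\infty\le B$, and put $g_\pm=f\pm\bP_Lf$. Then
\[
\|\bP_Lf\|^2=\tfrac14\big(\la g_+,\bP_Lg_+\ra-\la g_-,\bP_Lg_-\ra\big)\le(1-a/2)\|f\|^2+4sB^2 .
\]
Iterate from $f=\dd\mu_0/\dd\Pi-1$, for which $\|f\|^2\le B$. By reversibility, $\chi^2(\mu_0\bP_L^n\,|\,\Pi)=\|\bP_L^nf\|^2$.
\end{proof}

\section{Proofs of Section 4}\label{app:cost}

\subsection{Proof of Theorem~\ref{thm:cost}}

We apply Proposition~\ref{prop:tv} with $L_0=L$ and $a=1/6$. The constants are chosen in the order $C_T$ large, $c_h$ small, $C_p$ large. The tuning gives
\[
T_*=2/\sqrt m,\qquad\gamma h\le1,\qquad Mh^2p\sqrt{d+p}\le2c_h^2 .
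\]
Hence $\vartheta\le1/12$, and Lemma~\ref{lem:good} applies.

Call an event \emph{rare} if its probability is at most $Ce^{-p}$. By Lemma~\ref{lem:good}, a set of pairs is rare under $\omega$ if and only if it is rare under $\tw$. We treat the two parts of \eqref{eq:energy} separately, as in \cite{BRb}.

\emph{The trapezoidal part.} Let $R_*=\sqrt p\,(\E|\xi|_*+d^{1/4})$. For $x$ in the set $\mathcal X$ of \eqref{eq:tail}, we have $h|\nabla\Phi(x)|\le C(d+p)^{1/4}\le CR_*$. Assumption~\ref{as:hess} gives
\[
|\nabla_v\tau|=\tfrac h2\big|\nabla\Phi(x')-\nabla\Phi(x)-\nabla^2\Phi(x')(x'-x)\big|\le CHh^{2+\beta}(|v|_*+R_*)^{1+\beta}.
\]
The norm $|\cdot|_*$ is $1$-Lipschitz, so $(\E|v|_*^{2p})^{1/(2p)}\le CR_*$ by Gaussian concentration. Let $\bar\tau(x)$ be the mean of $\tau$ over $v$. By \eqref{eq:pisier} with $\psi=|\cdot|^p$ and Markov's inequality, the event
\[
|\tau(x,x')-\bar\tau(x)|>\tau_*\triangleq C\sqrt p\,Hh^{2+\beta}R_*^{1+\beta}
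\]
is rare under $\omega$, hence under $\tw$.

To control $\bar\tau$, draw three points $x^1,x^2,x^3$ from $\pi_y$, independently given $y$. Each ordered pair has law $\tw$. Since $\tau$ is antisymmetric, outside a rare event
\[
|\bar\tau(x^i)+\bar\tau(x^j)|\le2\tau_*\qquad\text{for all }i\ne j .
\]
These three inequalities force $|\bar\tau(x^1)|\le3\tau_*$. As $x^1\sim\Pi$, the event $|\tau|>4\tau_*$ is rare under $\omega$. By the definitions of $h$ and $\mathcal C$,
\[
L\tau_*=C\,Lh\sqrt p\,H(hR_*)^{1+\beta}\le C\,Lh\sqrt m\,c_h\le1/8 .
\]

\emph{The telescoping part.} We follow \cite{LST20}. The Brascamp--Lieb inequality $\operatorname{Var}_\Pi(G)\le\int\nabla G^\top(\nabla^2\Phi)^{-1}\nabla G\,\dd\Pi$, applied to $G=\psi(\nabla\Phi)$, shows that the law of $\nabla\Phi$ has Poincar\'e constant at most $M$. Lipschitz functions therefore concentrate exponentially at scale $\sqrt M$; see \cite[Section 4.4]{BGL}.

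Let $\bar g=\int|\nabla\Phi|\dd\Pi\le\sqrt{Md}$. Outside a rare set, we have $\big||\nabla\Phi|-\bar g\big|\le Cp\sqrt M$ and $x\in\mathcal X$. There,
\begin{equation}\label{eq:tele}
\tfrac{h^2}8\big||\nabla\Phi(x)|^2-\bar g^2\big|\le CMh^2p\sqrt{d+p}\le1/4 .
\end{equation}

\emph{Running acceptance.} Call a pair \emph{bad} if $|\tau|>1/(2L)$, or if \eqref{eq:tele} fails at one of its two points. Both marginals of $\tw$ are $\Pi$, so bad pairs are rare under $\tw$ and $\omega$.

If none of the first $k\le L$ pairs of a trajectory is bad, then \eqref{eq:energy} gives $\Delta_k\le1$. Consider the first index at which $\Delta$ exceeds $1$. Some earlier index $i$ must have $\Delta_i\le1$ and $(x_i,x_{i+1})$ bad. By \eqref{eq:jar},
\[
\PP\Big(\max_{i\le L}\Delta_i>1\Big)\le\sum_{i<L}\E\big[e^{1-\Delta_i}\one_{\rm bad}(x_i,x_{i+1})\big]\le CLe^{-p}.
\]
By Markov's inequality, $\underline a_L\ge1/(2e)>1/6$ outside a set of $\Pi$-measure at most $CLe^{-p}$. Proposition~\ref{prop:tv} gives
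\[
4\|\mu_0\bP_L^n-\Pi\|_{\rm TV}^2\le Be^{-n/12}+CB^2Le^{-p}.
\]
Since $L\le Cp\,\mathcal C$, the last term is at most $\varepsilon^2$ for $C_p$ large. Each iteration uses $L$ new gradients, which gives the stated cost. \qed

\end{document}
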